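# DETECTING NONLINEAR INTERACTIONS BEFORE THE INDICES CAN BE ESTIMATED: OPTIMAL SAMPLE SIZES UNDER NORMAL COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multivariate adaptive varying index models, main effects and interactions depend on the same few linear combinations of $p$ covariates. We determine what this sharing is worth when the covariates are normal with known covariance, the number of indices is fixed, and no sparsity is assumed. The indices then cannot be estimated from $o(p)$ observations. We show that testing between any two fixed, observationally disjoint and weakly compact classes of index models has optimal sample size of exact order $p^{\kappa/(\kappa+1)}$, where $\kappa\in\{0,1,\ldots,\infty\}$. The number $\kappa$ counts the edges needed to separate the classes by trees of inverse regression moments. No smoothness or noise condition is required. The lower bound holds for all tests, and for finite $\kappa$ it is attained in linear time. For bounded responses and bounded controlling variables independent of the covariates, we also find the minimax detection boundary for weak interactions when $n\le p^{1-\delta}$. In that setting, a degree $k\ge2$ interaction in a single index needs order $p^{k/(k+1)}$ observations if a main effect has a linear component, and at least order $p$ otherwise.

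KEY WORDS: high dimensionality; interaction detection; inverse regression; minimax testing; sufficient dimension reduction.

## 1. INTRODUCTION

Sufficient dimension reduction replaces a covariate vector $\mathbf x\in\mathbb R^p$ with $d$ linear combinations $\beta^{\mathrm T}\mathbf x$. Fan, Zhu and Ma (2017) used this idea to study how $\mathbf x$ interacts with controlling variables $\mathbf z=(Z_1,\ldots,Z_q)^{\mathrm T}$ in the mean of a response $\mathbf y=(Y_1,\ldots,Y_r)^{\mathrm T}$. Written with an intercept and an interaction strength $\rho$, their multivariate adaptive varying index model is

$$E(\mathbf y\mid\mathbf x,\mathbf z)=\mathbf m_0(\beta^{\mathrm T}\mathbf x)+\sum_{k=1}^q\{\mathbf b_k+\rho\,\mathbf m_k(\beta^{\mathrm T}\mathbf x)\}Z_k. \tag{1.1}$$

Unlike the model of Ma and Song (2015), it uses one $\beta$ for all main effects and interactions. The motivation is that interactions too weak to be seen singly may be visible when grouped. Their theory keeps $p$ fixed and bases its tests on an estimate of $\beta$. This leaves open how many observations a grouped interaction requires, and how much the shared indices help.

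The question matters most when $p$ is large and every covariate contributes a little. Methods that rely on sparsity, such as that of Na et al. (2019), then do not apply. With normal covariates and $n=o(p)$, every estimate of a uniformly drawn $\beta$ is asymptotically orthogonal to it (Lemma 3 below). One might expect nonlinear features of (1.1) to be invisible too. We show that many are visible, and we determine which.

Theorem 1 classifies all tests between fixed, disjoint, compact classes of index models with normal covariates. The optimal sample size always has one of the orders

$$1,\quad p^{1/2},\quad p^{2/3},\quad p^{3/4},\quad\ldots,\quad p,$$

and a calculation in $d$ dimensions decides which. Theorem 2 treats (1.1) with bounded variables and $\mathbf z$ independent of $\mathbf x$. The main effects assign an integer cost to each index that they can reach, and the costs of the terms in the interaction determine its detection boundary.

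The closest earlier work concerns testing against pure noise or recovering the indices. A linear signal can be detected with order $p^{1/2}$ observations (Ingster, Tsybakov and Verzelen, 2010), and its size can be estimated with as few (Kong and Valiant, 2018). The latter paper also uses path statistics, with exponents approaching one, to correct for an unknown covariance in linear models. Damian et al. (2024), Damian, Lee and Bruna (2025) and Latourelle-Vigeant and Misiakiewicz (2026) characterize efficient recovery of the indices, with lower bounds for restricted classes of algorithms. Sawaya, Uematsu and Imaizumi (2024) estimate a single-index link when $n$ is proportional to $p$.

Our statistics build on two known ideas. The first is that one direction can uncover another, the staircase phenomenon of Abbe, Boix-Adserà and Misiakiewicz (2022) and Troiani et al. (2024). The second is the use of polynomials indexed by trees, as in Montanari and Wein (2022). The main difficulty is the lower bound. Both hypotheses may contain a detectable hidden signal, so neither need be close to pure noise. Problems of this kind have been studied for low-degree polynomial tests (Skeja et al., 2026). We obtain bounds for all tests through an information inequality for exchangeable observations. To our knowledge, the classification and its intermediate lower bounds are new.

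Section 2 defines the statistics and states the theorems. Section 3 evaluates them for several models, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. METHODOLOGY DEVELOPMENT

Throughout, $d,q,r$ are fixed, $p\to\infty$ and $\omega=n/p$. We take $\mathbf x\sim N(0,I_p)$, which covers a known mean and covariance after standardization.

### 2.1. Trees and Optimal Sample Sizes

Call $L=(\mathbf y,\mathbf z)$ the *label*. An *index model* is any law $P$ of $(U,L)$ under which $U\sim N(0,I_d)$. A *frame* is a $p\times d$ matrix $\beta$ with orthonormal columns. Let $P_\beta$ be the law of $(\mathbf x,L)$ under which $(\beta^{\mathrm T}\mathbf x,L)\sim P$ and $L$ is independent of $\mathbf x$ given $\beta^{\mathrm T}\mathbf x$. Here $\mathbf z$ may depend on $\mathbf x$ through the indices. Unused indices are allowed, so $d$ is only an upper bound on the structural dimension.

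Let $\phi$ be the standard normal density in any dimension, and let $H_k=(-1)^k\nabla^k\phi/\phi$ be the Hermite tensors. Square brackets denote contraction with vectors.

A *tree* $\mathcal T$ is a finite rooted tree with a bounded measurable function of $L$ at each vertex. Write $|\mathcal T|$ for its number of edges. Suppose the root carries $g$ and has $j\ge0$ subtrees, with outputs $v_1,\ldots,v_j$. The *output* and the *value* of $\mathcal T$ are defined recursively by

$$v(\mathcal T)=E\{g(L)H_{j+1}(U)[v_1,\ldots,v_j,\cdot\,]\},\qquad \tau(\mathcal T)=E\{g(L)H_j(U)[v_1,\ldots,v_j]\}. \tag{2.1}$$

Outputs lie in $\mathbb R^d$, and those of single vertices span the sliced inverse regression space of Li (1991). Values are scalars and are unchanged by rotations of $U$.

To estimate (2.1), split the sample into equal folds, one for each vertex. Working upward from the leaves, replace the expectation by the average over the fold, $U$ by $\mathbf x$, and $v_i$ by $\widehat v_i$. This gives $\widehat v\in\mathbb R^p$ and $\widehat\tau\in\mathbb R$. Only inner products and linear combinations of vectors are needed, so a fixed tree takes $O(np)$ operations.

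Let $\kappa(P,P')$ be the smallest number of edges of a tree whose values under $P$ and $P'$ differ. Set it to $\infty$ if there is no such tree.

(C1) (*The Hypotheses*) The sets $\mathcal P_0,\mathcal P_1$ of index models are nonempty, weakly compact and free of $p$. For all $P\in\mathcal P_0$, $P'\in\mathcal P_1$ and all frames $\beta,\beta'$ in $\mathbb R^{2d}$, we have $P_\beta\ne P'_{\beta'}$.

The second requirement is necessary for testing to be possible. Compactness holds for single models, and for every weakly closed class whose labels lie in a fixed bounded set.

Fix $\varepsilon\in(0,1)$. Let $n^*(p)$ be the smallest $n$ for which some test of $\mathcal P_0$ against $\mathcal P_1$ has worst-case error probabilities summing to at most $\varepsilon$. The worst case is over both the model and the frame.

**Theorem 1.** *Under (C1), the maximum $\kappa=\max_{P\in\mathcal P_0,P'\in\mathcal P_1}\kappa(P,P')$ is attained, and*

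$$n^*(p)\asymp p^{\kappa/(\kappa+1)},$$

*where the right side means $p$ if $\kappa=\infty$. If $\kappa<\infty$, a test based on finitely many statistics $\widehat\tau$ attains this order. The constants depend only on $\mathcal P_0,\mathcal P_1$ and $\varepsilon$.*

Noiseless responses and discontinuous links are included. One consequence is that, under (C1), every problem solvable with $o(p)$ observations is solvable in linear time with the optimal order of sample size.

### 2.2. Weak Interactions

We now return to (1.1), where only the conditional mean is specified and $\rho$ may tend to zero. Let $B$ be a known constant.

(C2) (*The Design*) The vector $\mathbf z$ is independent of $\mathbf x$. It has a fixed law with mean zero, identity covariance and $|Z_k|\le B$.

(C3) (*The Mean Functions*) The vectors $\mathbf b_k$ and the measurable functions $\mathbf m_k$ are fixed. For $k\ge1$ we have $E\mathbf m_k(U)=0$, and these functions are not all zero almost everywhere. For all $u$, almost surely,
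$$\|\mathbf m_0(u)\|_1+\sum_{k\ge1}\{\|\mathbf b_k\|_1+\|\mathbf m_k(u)\|_1\}|Z_k|\le B/4 .$$

Consider laws with this design and with $|Y_l|\le B$. The null hypothesis $\mathcal H_0$ contains those for which $E(\mathbf y\mid\mathbf x,\mathbf z)$ is an arbitrary function of $\mathbf x$ plus an arbitrary function of $\mathbf z$. The alternative $\mathcal H_1(\rho)$ contains those satisfying (1.1) for some frame. Under both, the error law may depend on all of $(\mathbf x,\mathbf z)$.

A *main effect tree* is a tree whose vertex functions are among $Y_1,\ldots,Y_r$. Its output depends only on $\mathbf m_0$. Let $V_c$ be the span of the outputs of such trees with at most $c$ vertices. Rotate $\mathbb R^d$ so that every $V_c$ is spanned by coordinate vectors $e_a$. The *cost* of index $a$ is

$$c_a=\min\{c:e_a\in V_c\}\in\{1,2,\ldots,\infty\}.$$

For a word $\alpha=(a_1,\ldots,a_j)$ with letters in $\{1,\ldots,d\}$, let $H_\alpha$ be the corresponding entry of $H_j$, and put $c(\alpha)=\sum_ic_{a_i}$. The empty word has cost zero, and juxtaposition denotes concatenation. Let $\mathcal A$ be the set of words with $E\{\mathbf m_k(U)H_\alpha(U)\}\ne0$ for some $k\ge1$. Define

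$$\kappa_1=\min\{c(\alpha):\alpha\in\mathcal A\},\qquad \kappa_2=\min\{c(\alpha):a\alpha\in\mathcal A\text{ for some }a\},$$

$$\Lambda=n\rho^2\omega^{\kappa_1}+n\rho^4\omega^{2\kappa_2+1}, \tag{2.2}$$

with $\omega^\infty=0$. Thus $\kappa_1$ is the cost of the cheapest term of the interaction, and $\kappa_2$ is the cheapest cost when one letter is free.

The test takes an integer $K$ and a critical value $t$, and runs as follows for $n\ge4(K+1)$.

1. List the trees with at most $K$ edges whose root carries some $Y_lZ_k$ and whose subtrees are main effect trees.
2. For each, compute $\widehat\tau$ and $\widehat v$ from one half of the sample, and a second copy $\widehat v'$ from the other half.
3. Form $p^{-1/2}n\omega^{|\mathcal T|}|\widehat v^{\mathrm T}\widehat v'|$ and, if $|\mathcal T|\ge1$, also $(n\omega^{|\mathcal T|})^{1/2}|\widehat\tau|$.
4. Reject if any of these statistics exceeds $t$.

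The test does not use $d$, $\beta$, $\rho$ or the functions $\mathbf m_k$.

**Theorem 2.** *Assume (C2) and (C3). Let $n\le p$ and $\rho\in(0,1]$ depend on $p$.*

*(i) For some $t=t(\varepsilon,K,B,q,r)$, the test has level $\varepsilon$ on $\mathcal H_0$. Suppose $K\ge\kappa_i$ for each finite $\kappa_i$, and $\Lambda\to\infty$. Then its power tends to one uniformly on $\mathcal H_1(\rho)$.*

*(ii) Suppose $\Lambda\to0$ and at least one of the following holds: (a) $\kappa_1<\infty$; (b) $n\le p^{1-\delta}$ for a fixed $\delta>0$; (c) $\kappa_2=\infty$ and $n=o(p)$. Then the worst-case error probabilities of every test sum to at least $1-o(1)$.*

**Corollary 1.** *Assume (C2), (C3) and $d=1$. Let $k$ be the lowest Hermite degree present in the interaction. If $E\{\mathbf m_0(U)U\}\ne0$, the detection boundary for $n\le p$ and $\rho\le1$ is*

$$\rho^2\asymp n^{-1}(p/n)^k .$$

*If $E\{\mathbf m_0(U)U\}=0$ and $k\ge2$, no $\rho\le1$ is detectable with $n=o(p)$.*

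In the first case $(\kappa_1,\kappa_2)=(k,k-1)$, and the first term of (2.2) dominates. In the second case $c_1=\infty$, so $\kappa_2=\infty$.

## 3. ILLUSTRATIVE MODELS

Table 1 evaluates Theorem 2 for $d=2$ and $q=r=1$, with $B$ large enough for (C3). Its entries are exact orders, not simulation results.

Table 1: Detection boundaries for $n\le p^{1-\delta}$, and sample sizes for fixed $\rho$. Here $h(u)=\cos u-e^{-1/2}$.

| Model | $m_0$ | $m_1$ | $(c_1,c_2)$ | $(\kappa_1,\kappa_2)$ | Boundary for $\rho^2$ | Sample size |
|---|---|---|---|---|---|---|
| I | $\sin u_1$ | $\sin u_1$ | $(1,\infty)$ | $(1,0)$ | $p/n^2$ | $p^{1/2}$ |
| II | $\sin u_1$ | $\sin u_2$ | $(1,\infty)$ | $(\infty,0)$ | $p^{1/2}/n$ | $p^{1/2}$ |
| III | $\sin u_1$ | $h(u_1)$ | $(1,\infty)$ | $(2,1)$ | $p^2/n^3$ | $p^{2/3}$ |
| IV | $\sin u_1$ | $\sin u_1\sin u_2$ | $(1,\infty)$ | $(\infty,1)$ | $p^{3/2}/n^2$ | $p^{3/4}$ |
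| V | $(1+\sin u_2)\sin u_1$ | $h(u_2)$ | $(1,2)$ | $(4,2)$ | $p^4/n^5$ | $p^{4/5}$ |
| VI | $\sin u_1$ | $h(u_2)$ | $(1,\infty)$ | $(\infty,\infty)$ | undetectable | at least order $p$ |

In Model I the optimal statistic builds a linear score from the main effect and tests its product with $Z_1$. In Model II it sums cross-products of the estimated individual interactions. These are versions of the polygenic score test and the variance component test used in genetics. Models III to V need larger trees. In Model V the mean gradient of $m_0$ yields $e_1$, and the mean Hessian applied to $e_1$ yields $e_2$.

An additional response can change the exponent. If a second response with mean $\sin u_2$ is added to Model VI, then $c_2=1$ and the required sample size falls to $p^{2/3}$. This happens although the new response has no interaction of its own.

Theorem 1 also applies to the structural dimension. Let $L=Y\in\{-1,1\}$ have conditional mean $(\sin u_1)/4$ under $P$ and $(1+\sin u_2)(\sin u_1)/4$ under $P'$. Every function of $Y$ is affine, and all trees with at most two edges have equal values. The squared length of the mean Hessian applied to the mean gradient is the value of a three-edge path, and it differs. Deciding between these one-index and two-index models therefore takes order $p^{3/4}$ observations.

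## 4. CONCLUDING REMARKS

Under normal covariates, sharing indices between main effects and interactions can reduce the required sample size by a power of $p$. The gain occurs while the indices themselves remain inestimable, and trees of inverse regression moments capture its full order.

The results have several limits. The covariance of $\mathbf x$ must be known, and we do not identify sharp constants. For $\kappa=\infty$, our test with order $p$ observations is an exhaustive search. The lower bound in Theorem 2 is a worst case over error laws, and a particular error law may reveal more about the indices. When $\kappa_1=\infty$ and $\kappa_2<\infty$, that lower bound does not cover $n=p^{1-o(1)}$. Finally, dependence between $\mathbf x$ and $\mathbf z$ is allowed in Theorem 1 but not in Theorem 2.

## APPENDIX: TECHNICAL DETAILS

### A.1. Notation and Standard Facts

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $|\alpha|$ for the length of a word. The norm $\|\cdot\|$ is the operator norm for matrices and the $L^2(\nu)$ norm for functions of the label, where $\nu$ is the law of $L$. For $\alpha=(a_1,\ldots,a_k)$, put

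$$\beta_\alpha=\beta_{a_1}\otimes\cdots\otimes\beta_{a_k},\qquad \theta^\alpha=\prod_i\theta_{a_i},\qquad \zeta_\alpha(L)=E\{H_\alpha(U)\mid L\},$$

where $\beta_a$ is column $a$ of $\beta$ and $\theta\in[0,1]^d$. The coefficient $\zeta_\alpha$ does not depend on the order of the letters. We use three standard facts.

**(F1)** For square integrable $h$,

$$E\{h(\beta^{\mathrm T}\mathbf x)H_k(\mathbf x)\}=\sum_{|\alpha|=k}E\{h(U)H_\alpha(U)\}\beta_\alpha,\qquad Eh(\mathbf x)^2=\sum_k\frac{|E\{h(\mathbf x)H_k(\mathbf x)\}|^2}{k!}.$$

Also $E(H_k(\mathbf x)[v_1,\ldots,v_k])^2\le k!\prod_i|v_i|^2$ and $E|H_k(U)|^2/k!\le(k+1)^{d-1}$. For polynomials of bounded degree in normal variables, each $L^m$ norm is at most a dimension-free multiple of the $L^2$ norm (Janson, 1997, Chapters 3 and 5).

**(F2)** Let $\beta$ be a uniform frame. Let $(\Xi,\Xi_\perp)$ be a fixed orthogonal matrix in which $\Xi$ has $N\le p-d$ columns. Then

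$$\beta=\Xi\Gamma+\Xi_\perp OM^{1/2},\qquad M=I-\Gamma^{\mathrm T}\Gamma,$$

where $O$ is a uniform frame independent of $\Gamma$. The density of $\Gamma$ is proportional to $(\det M)^{(p-N-d-1)/2}$ on $\{M\succ0\}$. Moreover, $\det M$ is a product of independent $\mathrm{Beta}\{(p-N-i+1)/2,N/2\}$ variables, $i=1,\ldots,d$ (see Eaton, 1989).

**(F3)** A finite signed measure with exponential moments is determined by its polynomial moments.

### A.2. Moments of the Tree Statistics

**Lemma 1.** *Let $|\mathcal T|=k$, $2(k+1)\le n\le p$ and $\epsilon_k=(n\omega^k)^{-1}$. Let $\mathcal F$ be generated by the folds below the root.*

*(a) For any conditional law of $L$ given $\mathbf x$,*
$$E|\widehat v|^2\le C\omega^{-k-1},\qquad E\operatorname{cov}(\widehat v\mid\mathcal F)\preceq C\epsilon_kI,\qquad E\operatorname{var}(\widehat\tau\mid\mathcal F)\le C\epsilon_k .$$

*(b) Suppose $\epsilon_k\le1$ and $E\{g(L)\mid\mathbf x\}$ depends only on $\beta^{\mathrm T}\mathbf x$ for every vertex function $g$. Then $E\widehat v=\beta v$, $E\widehat\tau=\tau$, $\operatorname{cov}(\widehat v)\preceq C\epsilon_kI$ and $\operatorname{var}(\widehat\tau)\le C\epsilon_k$.*

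*The constants depend only on $k$, the bounds on the vertex functions and, in (b), on $d$.*

*Proof.* We use induction on the tree. The subtrees use independent folds and have $k$ vertices in total, so $E\prod_i|\widehat v_i|^2\le C\omega^{-k}$. Given $\mathcal F$, (F1) bounds the second moment of each summand of $\widehat\tau$ by $C\prod_i|\widehat v_i|^2$. The same bound holds for each summand of $\widehat v$ in any unit direction. This gives the two variance bounds in (a), and also $E|\widehat v|^2\le C(1+p/n)\omega^{-k}$.

In (b), (F1) shows that $E(\widehat\tau\mid\mathcal F)$ is the second expression in (2.1) with $\beta^{\mathrm T}\widehat v_i$ in place of $v_i$. Likewise, $E(\widehat v\mid\mathcal F)$ is $\beta$ times the first expression. These are bounded multilinear functions of independent $d$-vectors with means $v_i$ and variances at most $C\epsilon_k\le C$. They therefore have the stated means, and variances at most $C\epsilon_k$. Adding (a) completes the proof. ∎

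### A.3. An Information Inequality

Write $\langle\cdot\rangle_N$ for conditional expectation given the first $N$ observations. The next lemma bounds the information in a whole sample by the posterior mean of a single score. Its last step averages over the sample size, a device in the spirit of Montanari (2008).

**Lemma 2.** *Let $O_1,O_2,\ldots$ be independent and identically distributed given a random element $\beta$. Let $S_i=S(O_i,\beta)$ be square integrable vectors with $E(S_i\mid\beta)=0$. Then*

$$E\Big|\sum_{i\le n}\langle S_i\rangle_n\Big|^2\le6n\,E|\langle S_1\rangle_{2n}|^2 .$$

*Proof.* Put $I_N=E|\sum_{i\le N}\langle S_i\rangle_N|^2$ and $F_N=E|\langle S_1\rangle_N|^2$. Each $S_i$ has mean zero given the other observations. Hence both sequences are second moments of martingales, and both are nondecreasing.

Fix $N\ge2$ and let $X_i=\langle S_i\rangle_N$. Let $X_1'$ be the conditional mean of $S_1$ given $O_1,\ldots,O_N$ without $O_2$. Define $X_2'$ symmetrically, omitting $O_1$. Then $E(X_1^{\mathrm T}X_2')=E(X_2^{\mathrm T}X_1')=0$, so

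$$E(X_1^{\mathrm T}X_2)=E\{(X_1-X_1')^{\mathrm T}(X_2-X_2')\}-E(X_1'^{\mathrm T}X_2').$$

Given $\beta,O_3,\ldots,O_N$, the vectors $X_1'$ and $X_2'$ are independent and identically distributed. The last expectation is thus nonnegative. Since $E|X_i-X_i'|^2=F_N-F_{N-1}$, the Cauchy–Schwarz inequality and exchangeability give

$$I_N\le NF_N+N^2(F_N-F_{N-1}).$$

Averaging over $n<N\le2n$ yields $I_n\le2nF_{2n}+4nF_{2n}$. ∎

### A.4. The Posterior of the Indices

From now on $\beta$ is a uniform frame. Let $Q_P$ be the resulting law of $n$ observations from $P_\beta$, and let $U_i=\beta^{\mathrm T}\mathbf x_i$. The error probabilities of any test between $Q_P$ and $Q_{P'}$ sum to at least $1-\mathrm{TV}(Q_P,Q_{P'})$.

In this subsection, $(N+1)/p$ is below a small constant depending on $d$. The constants $C$ may depend on $d$, on the fixed integers $m$ and $J\ge1$, and on the lengths of the words involved. They never depend on the model.

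**Lemma 3.** *Let the frame $\beta'$ be conditionally independent of $\beta$ given $N\ge0$ observations, and put $R=\beta^{\mathrm T}\beta'$. For every $m\ge1$,*

$$\sum_{k\ge m}(k+1)^dE\|R\|^k\le C\{(N+d)/p\}^{m/2}.$$

*Proof.* Choose an $(N+d)$-dimensional space $\mathcal W$ containing the $\mathbf x_i$ and the columns of $\beta'$. Choose another, $\mathcal W_0$, that contains the $\mathbf x_i$ and depends only on them. Some orthogonal map fixing every $\mathbf x_i$ sends $\mathcal W$ to $\mathcal W_0$, and the posterior of $\beta$ is invariant under all such maps. Also, $\mathcal W_0$ is independent of $\beta$.

Thus, for a fixed unit vector $v$, the squared length $W$ of the projection of $\beta v$ on $\mathcal W$ is $\mathrm{Beta}\{(N+d)/2,(p-N-d)/2\}$. It bounds $|R^{\mathrm T}v|^2$. Averaging over $v$ on the unit sphere of $\mathbb R^d$ gives $\|R\|^k\le C(k+1)^dE_v|R^{\mathrm T}v|^k$. The sum is therefore at most $CE\{W^{m/2}(1-W)^{-2d-1}\}$. The Cauchy–Schwarz inequality and the moments of the beta law finish the proof. ∎

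*Smoothing.* For $0<\lambda<1$, replace $\mathbf x$ by $\lambda\mathbf x+(1-\lambda^2)^{1/2}\mathbf g$, where $\mathbf g$ is independent and standard normal. This gives an index model with the same frame and label law, and with $\zeta_\alpha$ multiplied by $\lambda^{|\alpha|}$. Total variation is lower semicontinuous under weak convergence. Hence it suffices to bound $\mathrm{TV}(Q_P,Q_{P'})$ for smoothed models, uniformly in $\lambda$, and then let $\lambda\uparrow1$.

A smoothed model has a density $f(u,l)$ with respect to $N(0,I_d)\otimes\nu$. Since $f\phi$ is a normal convolution in $u$, the function $f$ is positive and smooth in $u$. By Mehler's formula and (F1), $f$ and $\partial_af$ are square integrable. The score $s_a=\partial_a\log f$ is a conditional expectation of a normal variable, so it has all moments. It also satisfies $E(s_a\mid U)=\int\partial_af\,d\nu=0$.

Lemmas 4 to 6 concern smoothed models. Put $s_{ia}=s_a(U_i,L_i)$ and

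$$G_N(\gamma)=E|\langle\beta_\gamma\rangle_N|^2\le1 .$$

This quantity is nondecreasing in $N$. The next lemma is a leave-one-out argument, as in the cavity method of statistical physics.

**Lemma 4.** *Let $\psi\in L^2\{N(0,I_d)\otimes\nu\}$ and $\eta_\alpha(l)=\int\psi(u,l)H_\alpha(u)\phi(u)\,du$. Suppose $\sum_{|\alpha|=k}\|\eta_\alpha\|^2/k!\le A_1(k+1)^d$ for all $k$. Put $X=\langle(\psi/f)(U_1,L_1)\beta_\gamma\rangle_N$ and $A_2=(E|X|^4)^{1/2}$. Then*

$$E|X|^2\le C\sum_{|\alpha|<4J}\|\eta_\alpha\|^2G_N(\alpha\gamma)+C(A_1+A_2)(N/p)^J.$$

*Proof.* Let $\langle\cdot\rangle_-$ denote the posterior mean given observations $2,\ldots,N$. Define

$$\bar f(x,l)=\langle f(\beta^{\mathrm T}x,l)\rangle_-,\qquad \bar\psi(x,l)=\langle\psi(\beta^{\mathrm T}x,l)\beta_\gamma\rangle_- .$$

Given those observations, $(\mathbf x_1,L_1)$ has density $\bar f$ with respect to $N(0,I_p)\otimes\nu$, and $X=\bar\psi/\bar f$. Let $E_0$ and $\mathrm{pr}_0$ refer to drawing $(\mathbf x_1,L_1)$ from this product measure instead, independently of the other observations. Splitting according to whether $\bar f\ge1/2$ gives

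$$E|X|^2\le2E_0|\bar\psi|^2+A_2\,\mathrm{pr}_0(\bar f<1/2)^{1/2}. \tag{A.1}$$

By (F1), the $k$th Hermite coefficient of $\bar\psi$ in $x$ is $\sum_{|\alpha|=k}\eta_\alpha(l)\langle\beta_{\alpha\gamma}\rangle_-$. Its squared norm is bounded by each of

$$d^k\sum_{|\alpha|=k}\eta_\alpha(l)^2|\langle\beta_{\alpha\gamma}\rangle_-|^2\qquad\text{and}\qquad\langle\|R\|^k\rangle_-\sum_{|\alpha|=k}\eta_\alpha(l)^2 .$$

Here $R=\beta^{\mathrm T}\beta'$ for two independent posterior draws. For the second bound, write the squared norm as the posterior mean of $\beta_\gamma^{\mathrm T}\beta'_\gamma$ times the quadratic form of $R^{\otimes k}$ at $(\eta_\alpha)_{|\alpha|=k}$. Use the first bound for $k<4J$, and the second with Lemma 3 for $k\ge4J$. Parseval's identity then bounds the first term of (A.1) as required.

Next write $\bar f=1+\bar f_1+\bar f_2$, where $\bar f_1$ contains the Hermite degrees $1,\ldots,4J-1$. Apply the second bound with $\zeta_\alpha$ in place of $\eta_\alpha$ and with $\gamma$ empty. It gives $E_0\bar f_2^2\le C(N/p)^{2J}$ and

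$$\int\bar f_1(x,l)^2\phi(x)\,dx\le\langle\|R\|\rangle_-\sum_{1\le|\alpha|<4J}\zeta_\alpha(l)^2 .$$

The moments of $\zeta_\alpha$ are bounded by those of $H_\alpha(U)$. The norm comparison in (F1) therefore gives $E_0\bar f_1^{8J}\le CE\|R\|^{4J}\le C(N/p)^{2J}$. Markov's inequality yields $\mathrm{pr}_0(\bar f<1/2)\le C(N/p)^{2J}$, which bounds the second term of (A.1). ∎

The following lemma makes the bounds uniform in the amount of smoothing.

**Lemma 5.** *If $F=\beta_\gamma$ or $F=U_{1a}\beta_\gamma$, then $E|\langle s_{1b}F\rangle_N|^4\le C$ for every $b$.*

*Proof.* Condition on the covariates. In (F2), let $\Xi$ span them, with first column $\xi$ orthogonal to $\mathbf x_2,\ldots,\mathbf x_N$. Choose its sign so that $\sigma=\xi^{\mathrm T}\mathbf x_1>0$. Then $\sigma^2\sim\chi^2_{p-N+1}$.

The entry $\Gamma_{1b}$ enters the likelihood only through $U_{1b}$, and $\partial U_{1b}/\partial\Gamma_{1b}=\sigma$. The density in (F2) vanishes at the boundary, so integration by parts gives

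$$\sigma\langle s_{1b}F\rangle_N=\big\langle(p-N-d-1)(\Gamma M^{-1})_{1b}F-\partial F/\partial\Gamma_{1b}\big\rangle_N .$$

Since $|\partial\beta/\partial\Gamma_{1b}|\le C\|M^{-1}\|$,

$$|\langle s_{1b}F\rangle_N|\le C\big\langle(1+|U_1|)\,\|M^{-1}\|\,(1+\sigma^{-1}+p\sigma^{-1}|\beta^{\mathrm T}\xi|)\big\rangle_N .$$

Unconditionally, $\beta$ is independent of the covariates. Hence $|U_1|$, $p^{1/2}|\beta^{\mathrm T}\xi|$, $p^{1/2}/\sigma$ and $\|M^{-1}\|\le1/\det M$ have bounded sixteenth moments. Jensen's and Hölder's inequalities complete the proof. ∎

**Lemma 6.** *For every letter $a$ and word $\gamma$,*

$$G_N(a\gamma)\le C\frac Np\sum_{|\alpha|<4J}\|\zeta_{a\alpha}\|^2G_{2N}(\alpha\gamma)+C\Big(\frac Np\Big)^J+\frac Cp .$$

*Proof.* Let $A$ range over the $p\times p$ matrices $e_je_k^{\mathrm T}-e_ke_j^{\mathrm T}$ with $j<k$. Let $D_A$ be the derivative along the rotation $\beta\mapsto\exp(tA)\beta$. Direct calculation gives

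$$\sum_AA^2=-(p-1)I,\qquad\sum_A(Au)(Av)^{\mathrm T}=(u^{\mathrm T}v)I-vu^{\mathrm T}.$$

By rotation invariance, $D_A\{A\beta_a\otimes\beta_\gamma\prod_if(U_i,L_i)\}$ has integral zero under the uniform prior. Summing over $A$, we obtain

$$(p-1)\langle\beta_{a\gamma}\rangle_N=\Big\langle\sum_AA\beta_a\otimes D_A\beta_\gamma\Big\rangle_N+\sum_{i\le N}\langle S_i\rangle_N,$$

$$S_i=\Big(s_{ia}\mathbf x_i-U_{ia}\sum_bs_{ib}\beta_b\Big)\otimes\beta_\gamma .$$

The first term on the right has norm at most $|\gamma|(p^{1/2}+1)$. Also $E(S_i\mid\beta,\mathbf x_i)=0$, so Lemma 2 applies to the second.

Put $X=\langle s_{1a}\beta_\gamma\rangle_{2N}$. Lemma 5 and the bound $E(|\mathbf x_1|^2-2p)_+^2\le C$ give

$$E|\langle S_1\rangle_{2N}|^2\le2E(|\mathbf x_1|^2|X|^2)+C\le4pE|X|^2+C .$$

Thus $G_N(a\gamma)\le C(N/p)E|X|^2+C/p$. Now apply Lemma 4 with $\psi=\partial_af$. Integration by parts gives $\eta_\alpha=\zeta_{a\alpha}$. Fact (F1) gives $A_1\le C$, and Lemma 5 gives $A_2\le C$. ∎

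### A.5. Two Bounds on Total Variation

In both propositions, $P$ and $P'$ are arbitrary index models with the same label law. Their coefficients are $\zeta_\alpha$ and $\zeta'_\alpha$.

**Proposition 1.** *Suppose that $\theta\in[0,1]^d$ satisfies*

$$\omega(\|\zeta_{a\alpha}\|^2+\|\zeta'_{a\alpha}\|^2)\theta^\alpha\le A_0\theta_a\quad\text{for all }a\text{ and all }|\alpha|<4J. \tag{A.2}$$

*If $\omega$ is below a constant depending on $(d,J)$, then*

$$\mathrm{TV}(Q_P,Q_{P'})^2\le Cn\Big\{\sum_{|\alpha|<4J}\|\zeta_\alpha-\zeta'_\alpha\|^2\theta^\alpha+\Delta^2(\omega^J+p^{-1})\Big\}$$

*with $\Delta=1$ and $C=C(d,J,A_0)$. If $|dP'/dP-1|\le\Delta\le1/2$, this smaller $\Delta$ may be used.*

*Proof.* Smoothing preserves the assumptions and does not increase the right side. We may therefore assume that both models are smoothed, with densities $f$ and $f'$. Consider the model with density $f_t=(1-t)f+tf'$, for $0<t<1$.

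We claim that, for $j=0,\ldots,J$ and every word $\gamma$,

$$G_N(\gamma)\le C(\theta^\gamma+\omega^j+p^{-1})\quad\text{at }N=2^{J+1-j}n, \tag{A.3}$$

where $C$ may depend on $|\gamma|$ but not on $t$. This is trivial for $j=0$ and for the empty word. If it holds for some $j<J$, then at $N=2^{J-j}n$ Lemma 6 gives

$$G_N(a\gamma)\le C\omega\sum_{|\alpha|<4J}(\|\zeta_{a\alpha}\|^2+\|\zeta'_{a\alpha}\|^2)(\theta^\alpha\theta^\gamma+\omega^j+p^{-1})+C\omega^J+C/p .$$

By (A.2), this is at most $C(\theta_a\theta^\gamma+\omega^{j+1}+p^{-1})$. The claim follows.

Let $s=(f'-f)/f_t$, which has mean zero given $U$. The logarithmic derivative in $t$ of the density of the sample is $\sum_i\langle s(U_i,L_i)\rangle_n$. By Lemma 2,

$$\mathrm{TV}(Q_P,Q_{P'})\le\int_0^1\big\{6n\,E_t\langle s(U_1,L_1)\rangle_{2n}^2\big\}^{1/2}dt .$$

Apply Lemma 4 with $\psi=f'-f$, $\eta_\alpha=\zeta'_\alpha-\zeta_\alpha$ and $\gamma$ empty. Then apply (A.3) with $j=J$. It remains to bound $A_1$ and $A_2$.

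In general $A_1\le4$. Also $|s|\le1/\min(t,1-t)$ and $E_t|s|\le2$, so $A_2\le C\min(t,1-t)^{-3/2}$. Hence $A_2^{1/2}$ is integrable over $(0,1)$, and the result holds with $\Delta=1$. Under the additional assumption $|s|\le2\Delta$, so $A_1$ and $A_2$ can both be taken at most $4\Delta^2$. ∎

The second bound is a standard second moment calculation, made after revealing some of the indices. A similar conditioning appears in the staircase literature cited in Section 1.

**Proposition 2.** *Divide the letters into inner and outer ones. Suppose $\zeta_\alpha=\zeta'_\alpha$ for words with no outer letter, and $\zeta_\alpha=\zeta'_\alpha=0$ for words with exactly one outer letter, counted with multiplicity. Then $\mathrm{TV}(Q_P,Q_{P'})^2\le C\omega$ for small $\omega$, with constants depending only on $d$.*

*Proof.* By (F3), $(U_{\rm in},L)$ has the same law under both models, and $E(U_{\rm out}\mid U_{\rm in},L)=0$ under both. If there are no outer letters, then $P=P'$. Otherwise reveal the inner columns of $\beta$, which can only increase total variation. Treat $(U_{\rm in},L)$ as the label, and restrict $\mathbf x$ to the orthogonal complement of those columns. By the triangle inequality, it suffices to compare $Q_P$ with $\{N(0,I_p)\otimes\nu\}^n$ for a smoothed model with $E(U\mid L)=0$.

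Let $R=\beta^{\mathrm T}\beta'$ for independent uniform frames. By (F1), the chi-square divergence satisfies

$$1+\chi^2\le E\Big\{1+\sum_{k\ge2}(k+1)^d\|R\|^k\Big\}^n\le E(1-\|R\|^2)^{-Cn}\le E\det(I-R^{\mathrm T}R)^{-Cn}.$$

By (F2) with $N=d$, the last expression is a product of $d$ negative moments of beta variables. It is at most $\exp(C'n/p)$ when $n/p$ is small. ∎

### A.6. Proof of Theorem 1

*Step 1: compactness.* The value of a tree with bounded continuous vertex functions is weakly continuous in $P$, because the law of $U$ is fixed. If a tree separates $P$ and $P'$, then so does a tree of the same shape with continuous functions. This follows by approximating each vertex function in $L^2$ of the sum of the two label laws.

Thus $\{(P,P'):\kappa(P,P')\le k\}$ is open for each $k$. By compactness, either some pair has $\kappa(P,P')=\infty$, or these numbers are bounded. The maximum is attained in both cases.

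*Step 2: upper bound for $\kappa<\infty$.* By compactness, finitely many continuous trees with at most $\kappa$ edges separate all pairs. Their vector of values maps $\mathcal P_0$ and $\mathcal P_1$ to disjoint compact sets. By Lemma 1(b), this vector is estimated with mean squared error at most $C/(n\omega^\kappa)$, uniformly over models and frames. Choosing the nearer set succeeds when $n$ is a large multiple of $p^{\kappa/(\kappa+1)}$.

*Step 3: upper bound for $\kappa=\infty$.* Smooth the data with $\lambda=1/2$. This keeps distinct laws distinct. For each $(P,P',\beta,\beta')$ in (C1), there are thus continuous $[0,1]$-valued functions $g,h$ for which $E\{g(L)h(\mathbf x)\}$ differs between the two smoothed laws. By compactness, finitely many pairs $(g_j,h_j)$ give a uniform gap $\eta>0$.

Replace $L$ by a vector of conditionally independent Bernoulli variables with means $g_j(L)$. Any two frames in $\mathbb R^p$ lie in a space of dimension $2d$. The two resulting families of laws are therefore at least $\eta$ apart in total variation, for all $p\ge2d$.

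Smoothed index models on a fixed finite label set are totally bounded in total variation. To see this, round the unsmoothed $U$ and the resulting probabilities to finite grids. Moreover, given the unsmoothed $U$ and the label, the smoothed covariate is $N(\lambda\beta U,I-\lambda^2\beta\beta^{\mathrm T})$. By Pinsker's inequality, the joint law is Lipschitz in $\beta$ for total variation, uniformly in $p$.

Each family thus has an $\eta/20$-net of size $\exp(Cp)$. The minimum distance estimate over the union of the nets has error at most $3\eta/20+C(p/n)^{1/2}$ with probability at least $1-\varepsilon/2$ (Devroye and Lugosi, 2001, Chapter 6). It belongs to the correct family when $n$ is a large multiple of $p$.

*Step 4: alignment.* The lower bound is trivial for $\kappa=0$. Otherwise take a pair with $\kappa(P,P')=\kappa\ge1$. Its label laws agree, as do the values of all trees with at most $\kappa$ vertices.

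The inner product $v(\mathcal T_1)^{\mathrm T}v(\mathcal T_2)$ is the value of the tree obtained by attaching $\mathcal T_2$ to the root of $\mathcal T_1$. Hence the outputs of trees with at most $\kappa/2$ vertices have the same inner products under both models. After an orthogonal transformation of $U$ under $P'$, which leaves $Q_{P'}$ unchanged, these outputs coincide.

For integers $c\le\kappa/2$, let $V_c$ now be the common span of the outputs of all trees with at most $c$ vertices. Choose coordinates adapted to these spaces. Call $a$ inner if $e_a$ lies in one of them, and let $c_a$ be the least such $c$. Give every other letter, called outer, the cost $\bar c=(\kappa+1)/2$. Under either model,

$$\zeta_{a\alpha}\ne0\quad\Longrightarrow\quad c_a\le c(\alpha)+1. \tag{A.4}$$

This is immediate if $c(\alpha)+1\ge\bar c$. Otherwise all letters $a_i$ of $\alpha$ are inner, and $c(\alpha)+1$ is an integer not exceeding $\kappa/2$. Expand each $e_{a_i}$ in outputs of trees with at most $c_{a_i}$ vertices. By multilinearity, the vector with coordinates $E\{g(L)H_{b\alpha}(U)\}$, $b=1,\ldots,d$, lies in $V_{c(\alpha)+1}$. Its $a$th coordinate is nonzero for some bounded $g$, which proves (A.4).

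We also have

$$c(\alpha)<\kappa\quad\Longrightarrow\quad\zeta_\alpha=\zeta'_\alpha. \tag{A.5}$$

If all letters are inner, then $E\{g(L)H_\alpha(U)\}$ is the same linear combination of values of trees with fewer than $\kappa$ edges under both models. If $\alpha=a\gamma$ with $a$ outer, then $\kappa$ is finite and $c(\gamma)+1<\kappa-\bar c+1=\bar c$. Both coefficients then vanish by (A.4).

*Step 5: lower bounds.* For finite $\kappa$, take $\theta_a=\omega^{c_a}$ and $J=\kappa$. Condition (A.2) follows from (A.4). Proposition 1 and (A.5) give

$$\mathrm{TV}(Q_P,Q_{P'})^2\le C\big(n^{\kappa+1}/p^\kappa+n/p\big).$$

For large $p$, this is below $(1-\varepsilon)^2$ when $n$ is at most a small multiple of $p^{\kappa/(\kappa+1)}$.

For $\kappa=\infty$, statements (A.4) and (A.5) give the assumptions of Proposition 2. Hence $n^*(p)$ is at least a constant multiple of $p$. ∎

### A.7. Proof of Theorem 2

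*Level.* Under $\mathcal H_0$, $E(Y_lZ_k\mid\mathbf x)$ is constant. Given the folds below the root, $\widehat v$ therefore has mean zero, and so does $\widehat\tau$ when $|\mathcal T|\ge1$. Lemma 1(a) gives

$$E\widehat\tau^2\le C(n\omega^{|\mathcal T|})^{-1},\qquad E(\widehat v^{\mathrm T}\widehat v')^2\le Cp(n\omega^{|\mathcal T|})^{-2}.$$

Each of the finitely many test statistics thus has a bounded second moment. Markov's inequality supplies $t$.

*Power.* Passing to subsequences, we may assume that one term of (2.2) diverges.

Suppose it is the first. Choose $\alpha\in\mathcal A$ of cost $\kappa_1$, and expand its coordinate vectors in outputs of main effect trees. Multilinearity gives a listed tree with $1\le|\mathcal T|\le\kappa_1$ and value $\rho\tau_0$, for a fixed $\tau_0\ne0$. By Lemma 1(b), $(n\omega^{|\mathcal T|})^{1/2}\widehat\tau$ has bounded variance and a mean whose absolute value diverges.

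Suppose it is the second. The same argument gives a listed tree with $|\mathcal T|\le\kappa_2$ and output $\rho v_0$, for a fixed $v_0\ne0$. The statistic $p^{-1/2}n\omega^{|\mathcal T|}\widehat v^{\mathrm T}\widehat v'$ has mean

$$\mu=p^{-1/2}n\omega^{|\mathcal T|}\rho^2|v_0|^2\ge|v_0|^2(n\rho^4\omega^{2\kappa_2+1})^{1/2}\to\infty .$$

With $\Sigma=\operatorname{cov}(\widehat v)$, the variance of $\widehat v^{\mathrm T}\widehat v'$ is $\operatorname{tr}\Sigma^2+2(E\widehat v)^{\mathrm T}\Sigma\,E\widehat v$. By Lemma 1(b), the statistic has variance at most $C(1+\mu)$. Chebyshev's inequality proves (i) in both cases.

*Lower bound.* Let $\boldsymbol\mu_\rho(u,\mathbf z)$ be the right side of (1.1). Give $\mathbf y\in\{-B,B\}^r$ the conditional probabilities

$$2^{-r}\{1+B^{-2}\mathbf y^{\mathrm T}\boldsymbol\mu_\rho(u,\mathbf z)\}.$$

They are valid by (C3) and have mean $\boldsymbol\mu_\rho$. Call this model $P'$, and let $P$ be the model with $\rho=0$. Then $P_\beta\in\mathcal H_0$ and $P'_\beta\in\mathcal H_1(\rho)$ for every frame. The label laws agree, and $|dP'/dP-1|\le\rho/3$.

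Let $\mathcal A_0$ be the set of nonempty words with $E\{\mathbf m_0(U)H_\alpha(U)\}\ne0$. The probabilities above are affine in the mean. Hence, for nonempty words of bounded length,

$$\|\zeta_\alpha\|^2\le C\,1(\alpha\in\mathcal A_0),\qquad\|\zeta'_\alpha-\zeta_\alpha\|^2\le C\rho^2\,1(\alpha\in\mathcal A).$$

Use the costs of Section 2.2. The argument for (A.4) shows that $a\alpha\in\mathcal A_0$ implies $c_a\le c(\alpha)+1$. Set

$$\theta_*=\rho^2\omega^{\kappa_2+1},\qquad\theta_a=\max(\omega^{c_a},\theta_*).$$

Every word satisfies $\theta^\alpha\le\max(\omega^{c(\alpha)},\theta_*)$. If $a\alpha\in\mathcal A_0$, it follows that $\omega\theta^\alpha\le\theta_a$. If $a\alpha\in\mathcal A$, then $c(\alpha)\ge\kappa_2$, so $\rho^2\omega\theta^\alpha\le\theta_*\le\theta_a$. Thus (A.2) holds.

For $\alpha\in\mathcal A$, consider whether none, one, or at least two of the factors of $\theta^\alpha$ equal $\theta_*$. This gives

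$$\theta^\alpha\le\max(\omega^{\kappa_1},\theta_*\omega^{\kappa_2},\theta_*^2)\le\omega^{\kappa_1}+\rho^2\omega^{2\kappa_2+1}.$$

For every fixed $J$ and small $\omega$, Proposition 1 now yields

$$\mathrm{TV}(Q_P,Q_{P'})^2\le C(\Lambda+n\rho^2\omega^J+\omega). \tag{A.6}$$

In case (a), take $J=\kappa_1$. Then (A.6) tends to zero along subsequences with $\omega\to0$. Along subsequences with $\omega$ bounded away from zero, $\Lambda\to0$ forces $n\rho^2\to0$, and Pinsker's inequality gives $\mathrm{TV}^2\le n\rho^2$.

In case (b), take $J>1/\delta$. Then $n\omega^J\to0$, and (A.6) tends to zero.

In case (c), call the letters of infinite cost outer. Every word in $\mathcal A$ has at least two outer letters, and no word in $\mathcal A_0$ has exactly one. Proposition 2 gives $\mathrm{TV}^2\le C\omega\to0$. ∎
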